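\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hw}{\mathcal{H}_{2,\omega}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Real}{Re}

\begin{document}
\begin{frontmatter}

\title{A Short Proof and a Correction of the Optimality Conditions for
Frequency-limited $\mathcal{H}_2$ Model Order Reduction Based on Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a reduced-order model is meant for controller design, its accuracy is
naturally measured by the relative error over the operating bandwidth. Zulfiqar,
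Du, Song, Xiao, and Sreeram gave three gramian-based necessary conditions for a
local optimum of the frequency-limited $\mathcal{H}_2$ norm of this error. They
concern a stable square system with invertible feedthrough matrix and a stable
minimum phase reduced-order model, and they presuppose solutions of two Sylvester
equations. The original proof passes through eighteen differentiated matrix
equations. This paper gives a proof, under the same assumptions, that needs none.
A cascade realization shows that one integral governs all three gradients, and
partial fractions evaluate it. The printed conditions contain three slips: a
constant, a sign, and an omitted matrix factor. The theorem is proved with these
corrected. An exact second-order example shows that the printed version is false
and that each correction is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Detailed models of physical processes often have too many states for repeated
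simulation or for controller design. Model order reduction (MOR) replaces such a
model by a reduced-order model (ROM) with nearly the same input-output behavior.
In the linear time-invariant case, the two models have transfer functions
\[
H(s)=C(sI-A)^{-1}B+D,\qquad \tilde H(s)=\tilde C(sI-\tilde A)^{-1}\tilde B+D,
\]
of orders $n$ and $r$. Their mismatch is described either by the additive error
$\Delta_a=H-\tilde H$ or by the relative error $\Delta_r=\tilde H^{-1}\Delta_a$.
The second is the one that enters the robust stability test for a controller
designed from $\tilde H$, and it matters mainly within the operating bandwidth.

For the $\mathcal{H}_2$ norm of $\Delta_a$, gramian-based optimality conditions go
back to Wilson \cite{wilson}; their relation to interpolation is developed in
\cite{gab,vga}. Gawronski and Juang \cite{gj} introduced frequency-limited
gramians, and Petersson and L\"ofberg \cite{pl} computed the gradient of the
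corresponding norm, the $\Hw$ norm, of $\Delta_a$. Mlinari\'c and Gugercin
\cite{mg} wrote the gradients of a general additive $\mathcal{L}_2$ error as
integrals. The relative error is not covered by these results, because its weight
$\tilde H^{-1}$ moves with the ROM. Zulfiqar and coauthors treated it in the
unrestricted \cite{zfull}, time-limited \cite{ztime}, and frequency-limited
\cite{z} settings. The main theorem of the last paper, \cite[Theorem~3.5]{z}, is
our subject. We know of no proof of it other than the original.

This paper proves that theorem in three short steps and uses no lemma of
\cite{z}. The assumptions are unchanged: $H$ is stable and square, $D$ is
invertible, $\tilde H$ is stable and minimum phase, and the two Sylvester
solutions that appear in the conditions exist. The formulas printed in \cite{z}
cannot be proved verbatim, since they contain three computational slips.
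Remark~\ref{rem:corr} lists the corrections, and Section~\ref{sec:ex} proves that
none of them can be omitted. That section plays no part in the proof of the
theorem.

\section{Preliminaries}
Fix the frequency interval $[0,\Omega]$ rad/sec with $0<\Omega<\infty$. All
state-space matrices are real, and $(\cdot)^*$ is the conjugate transpose. For a
Hurwitz matrix $M$ and a matrix function $F$, write
\[
R_M=(j\nu I-M)^{-1},\qquad
\cI[F]=\frac{1}{2\pi}\int_{-\Omega}^{\Omega}F(j\nu)\,d\nu,\qquad
S_\omega[M]=\cI[R_M].
\]
Every integrand below is conjugated by $\nu\mapsto-\nu$. Hence $\cI[F]$ is real
and $\cI[F^*]=\cI[F]^T$. Since $-j\ln(j\nu I-M)$ is an antiderivative of $R_M$,
\begin{equation}\label{log}
S_\omega[M]=\Real\Big[\frac{j}{\pi}\ln(-M-j\Omega I)\Big].
\end{equation}
This equals $\frac{j}{2\pi}\ln\big((M+j\Omega I)(M-j\Omega I)^{-1}\big)$
\cite[Lemma~1]{pl}, which is the form used in \cite{z}.

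The frequency-limited gramians of a stable realization $(A,B,C)$ are
\[
P=\cI[R_ABB^TR_A^*],\qquad Q=\cI[R_A^*C^TCR_A].
\]
A bar denotes the ordinary gramians, obtained with $\Omega=\infty$. Their Lyapunov
equations can be written as $BB^T=R_A^{-1}\bar P+\bar PR_A^{-*}$ and
$C^TC=R_A^{-*}\bar Q+\bar QR_A^{-1}$. Multiplying by resolvents gives the partial
fraction identities that underlie \cite{gj}:
\begin{equation}\label{split}
R_ABB^TR_A^*=R_A\bar P+\bar PR_A^*,\qquad
R_A^*C^TCR_A=\bar QR_A+R_A^*\bar Q.
\end{equation}

\begin{definition}[\cite{pl}]
The $\Hw$ norm of a stable transfer function $F$ is given by
$\|F\|_{\Hw}^2=\trace\cI[F^*F]$.
\end{definition}

\subsection{Problem Formulation}
Let $H$ be $m\times m$, with $A$ Hurwitz and $D$ invertible. The inverse
$\tilde H^{-1}$ has the standard realization \cite{zdg}
\[
A_i=\tilde A-\tilde BD^{-1}\tilde C,\qquad B_i=-\tilde BD^{-1},\qquad
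C_i=D^{-1}\tilde C,\qquad D_i=D^{-1}.
\]
The ROM is stable and minimum phase when $\tilde A$ and $A_i$ are Hurwitz. Such
triples $(\tilde A,\tilde B,\tilde C)$ form an open set, on which we study the
local optima of
\[
J=\|\Delta_r\|_{\Hw}^2.
\]

\subsection{Existing Derivations}
In \cite{z}, $J$ is expressed through the gramian blocks of a realization of order
$n+2r$. The equations for these blocks and for a block of a matrix logarithm are
then differentiated, separately in $\tilde A$, $\tilde B$, and $\tilde C$. This
produces $7+7+4$ matrix equations, whose unknowns are eliminated one at a time by
a trace identity. We instead differentiate under the integral sign, an approach
taken for the additive error in \cite[Theorem~2.7]{mg}, and bring in the gramians
afterwards.

\section{Main Results}
We first relate the realization in which the conditions are stated to a smaller
one, and then derive the conditions from the smaller one.

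\subsection{State-space Realization and Gramians of $\Delta_r$}
The realization of $\Delta_r$ used in \cite{z} is
\[
A_r=\begin{bmatrix}A&0&0\\0&\tilde A&0\\B_iC&-B_i\tilde C&A_i\end{bmatrix},\qquad
B_r=\begin{bmatrix}B\\\tilde B\\0\end{bmatrix},\qquad
C_r=\begin{bmatrix}D_iC&-D_i\tilde C&C_i\end{bmatrix}.
\]
Let $P_{kl}$, $Q_{kl}$, $\bar P_{kl}$, $\bar Q_{kl}$ be the blocks of its gramians
$P_r$, $Q_r$, $\bar P_r$, $\bar Q_r$. (In \cite{z}, the barred blocks are
introduced by writing out the Lyapunov equations block by block.) Abbreviate
$R=R_A$ and $R_i=R_{A_i}$. The $(3,1)$ block of $S_\omega[A_r]$ is
\[
S_{\omega,1}=\cI[R_iB_iCR].
\]

We work with the ordinary cascade connection of $H$ and $\tilde H^{-1}$:
\[
\hat A=\begin{bmatrix}A&0\\B_iC&A_i\end{bmatrix},\quad
\hat B=\begin{bmatrix}B\\-\tilde B\end{bmatrix},\quad
\hat C=\begin{bmatrix}D_iC&C_i\end{bmatrix},\quad
\hat R=R_{\hat A}=\begin{bmatrix}R&0\\R_iB_iCR&R_i\end{bmatrix}.
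\]
Since $-\tilde B=B_iD$, we have
$\hat C\hat R\hat B=D_i(H-D)+C_iR_iB_iH=\tilde H^{-1}H-I=\Delta_r$. Denote the
gramians of this realization by $\cP$, $\cQ$, $\bar{\cP}$, $\bar{\cQ}$.

Because $A_i=\tilde A+B_i\tilde C$, the matrix
$T=\left[\begin{smallmatrix}I&0&0\\0&-I&I\end{smallmatrix}\right]$ satisfies
$TA_r=\hat AT$, $TB_r=\hat B$, and $C_r=\hat CT$. Thus $TR_{A_r}=\hat RT$, and the
defining integrals give $\cP=TP_rT^T$ and $Q_r=T^T\cQ T$. In blocks,
\begin{equation}\label{dict}
\begin{aligned}
\cP&=\begin{bmatrix}P_{11}&X\\X^T&Y\end{bmatrix},&\quad
X&=P_{13}-P_{12},&\quad Y&=P_{22}-P_{23}-P_{23}^T+P_{33},\\
\cQ&=\begin{bmatrix}Q_{11}&Q_{13}\\Q_{13}^T&Q_{33}\end{bmatrix},&
Q_{12}&=-Q_{13},& Q_{22}&=-Q_{23}=Q_{33}.
\end{aligned}
\end{equation}
The same relations hold with bars throughout.

\subsection{Necessary Conditions for a Local Optimum of $\|\Delta_r\|_{\Hw}^2$}
The statement uses the following auxiliary matrices. Put
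\begin{align*}
K_1&=C_i^T\big(D_iC\bar P_{11}-C_i\bar P_{12}^T+C_i\bar P_{13}^T\big),\\
W_1&=(\bar P_{13}-\bar P_{12})^TC^TD_i^TC_i
 +(\bar P_{22}-\bar P_{23}-\bar P_{23}^T+\bar P_{33})C_i^TC_i,\\
K_2&=\bar Q_{13}^TBB^T+\bar Q_{23}\tilde BB^T,\\
W_2&=\tilde BB^T\bar Q_{13}+\tilde B\tilde B^T\bar Q_{23},
\end{align*}
and let $E_1,E_2\in\mathbb{R}^{r\times n}$ be solutions of
\begin{equation}\label{E}
A_i^TE_k-E_kA^T+K_k=0,\qquad k=1,2.
\end{equation}
Let $L(M,W)$ be the Fr\'echet derivative of the matrix logarithm at $M$ in the
direction $W$. For real $W$, set
\begin{equation}\label{V}
\cV(W)=\Real\Big[\frac{j}{\pi}L(-A_i-j\Omega I,W)\Big]=-\cI[R_iWR_i].
\end{equation}
The second equality is the derivative of \eqref{log} at $M=A_i$ in the direction
$-W$. Finally, put
\[
V_1=\cV(W_1),\quad V_2=\cV(-B_iCE_1^T),\quad
V_3=\cV(W_2),\quad V_4=\cV(B_iCE_2^T).
\]
All of these matrices arise from one integration formula.

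\begin{lemma}\label{lem}
If real matrices $E,K$ satisfy $A_i^TE-EA^T+K=0$, then for every
$W\in\mathbb{R}^{r\times r}$,
\[
\cI\Big[R_i^*\begin{bmatrix}K&W^T\end{bmatrix}\hat R^*\Big]
=\begin{bmatrix}ES_\omega[A^T]-S_\omega[A_i^T]E&\quad
ES_{\omega,1}^T-\cV(W-B_iCE^T)^T\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
The hypothesis says that $K^T=E^TR_i^{-1}-R^{-1}E^T$, so $RK^TR_i=RE^T-E^TR_i$.
Therefore
\[
\hat R\begin{bmatrix}K^T\\W\end{bmatrix}R_i
=\begin{bmatrix}RE^T-E^TR_i\\R_iB_iCRE^T+R_i(W-B_iCE^T)R_i\end{bmatrix}.
\]
Apply $\cI$, use \eqref{V}, and transpose.
\end{proof}

\begin{theorem}[Theorem 3.5 of \cite{z}, corrected]\label{thm}
Let $A$ be Hurwitz, let $D$ be invertible, and let $\tilde H$ be stable and minimum
phase. Let $E_1,E_2$ be any solutions of \eqref{E}. If
$(\tilde A,\tilde B,\tilde C,D)$ is a local optimum of $J$, then
\begin{align}
Q_{12}^T\bar P_{12}+Q_{22}\bar P_{22}+d_1&=0,\label{c1}\\
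Q_{12}^TB+Q_{22}\tilde B+d_2&=0,\label{c2}\\
-D_i^TD_iCP_{12}+D_i^TD_i\tilde CP_{22}+d_3&=0,\label{c3}
\end{align}
where
\begin{align*}
d_1={}&Q_{13}^T\bar P_{13}+Q_{23}\bar P_{23}+Q_{23}\bar P_{23}^T+Q_{33}\bar P_{33}
 +E_1S_{\omega,1}^T-V_1^T-V_2^T,\\
d_2={}&\big(-Q_{13}^T\bar P_{11}-Q_{23}\bar P_{12}^T-Q_{33}\bar P_{13}^T
 -E_1S_\omega[A^T]+S_\omega[A_i^T]E_1\big)C^TD_i^T\\
&+\big(Q_{13}^T\bar P_{12}-Q_{13}^T\bar P_{13}+Q_{23}\bar P_{22}-Q_{23}\bar P_{23}
 +Q_{33}\bar P_{23}^T-Q_{33}\bar P_{33}\\
&\qquad-E_1S_{\omega,1}^T+V_1^T+V_2^T\big)C_i^T,\\
d_3={}&D_i^T\big(D_iCP_{13}-C_iP_{23}-C_iP_{23}^T+C_iP_{33}\big)\\
&+B_i^T\big(\bar Q_{13}^TP_{13}-\bar Q_{13}^TP_{12}-\bar Q_{23}P_{22}
 +\bar Q_{23}P_{23}-\bar Q_{33}P_{23}^T+\bar Q_{33}P_{33}\\
&\qquad+E_2S_{\omega,1}^T+V_3^T+V_4^T\big).
\end{align*}
Whether or not the ROM is optimal, the left-hand sides of \eqref{c1}--\eqref{c3}
equal $\frac12\nabla_{\tilde A}J$, $\frac12\nabla_{\tilde B}J$, and
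$\frac12\nabla_{\tilde C}J$, respectively.
\end{theorem}

\begin{proof}
\emph{Step 1: the gradients in terms of one integral.} Let
$U=\left[\begin{smallmatrix}0\\I_r\end{smallmatrix}\right]$. A perturbation of the
ROM changes the cascade, to first order, by
\[
\delta\hat A=U(\delta\tilde A+B_i\,\delta\tilde C)U^T-U\,\delta\tilde B\,\hat C,
\qquad\delta\hat B=-U\,\delta\tilde B,\qquad
\delta\hat C=D_i\,\delta\tilde C\,U^T.
\]
The integrand of $J$ is smooth and the interval is compact, so
\[
\delta J=2\trace\cI[(\delta\Delta_r)^*\Delta_r],\qquad
\delta\Delta_r=\hat C\hat R\,\delta\hat A\,\hat R\hat B
+\hat C\hat R\,\delta\hat B+\delta\hat C\,\hat R\hat B.
\]
Define $G=U^T\cI[\hat R^*\hat C^T\hat C\hat R\hat B\hat B^T\hat R^*]$. Collecting
the coefficients of $\delta\tilde A$, $\delta\tilde B$, $\delta\tilde C$ gives
\begin{equation}\label{grad}
\tfrac12\nabla_{\tilde A}J=GU,\qquad
\tfrac12\nabla_{\tilde B}J=-U^T\cQ\hat B-G\hat C^T,\qquad
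\tfrac12\nabla_{\tilde C}J=D_i^T\hat C\cP U+B_i^TGU.
\end{equation}

\emph{Step 2: evaluation of the integral.} In $G$, split either
$\hat R\hat B\hat B^T\hat R^*$ or $\hat R^*\hat C^T\hat C\hat R$ by \eqref{split}.
Since $U^T\hat R^*=R_i^*U^T$,
\[
G=U^T\cQ\bar{\cP}+\cI\big[R_i^*\,(C_i^T\hat C\bar{\cP})\,\hat R^*\big]
 =U^T\bar{\cQ}\cP+\cI\big[R_i^*\,(U^T\bar{\cQ}\hat B\hat B^T)\,\hat R^*\big].
\]
By \eqref{dict}, the two matrices in parentheses are
$\begin{bmatrix}K_1&W_1^T\end{bmatrix}$ and
$\begin{bmatrix}K_2&-W_2^T\end{bmatrix}$. Lemma~\ref{lem} therefore yields
\begin{align}
G&=U^T\cQ\bar{\cP}+\begin{bmatrix}E_1S_\omega[A^T]-S_\omega[A_i^T]E_1&\quad
 E_1S_{\omega,1}^T-V_1^T-V_2^T\end{bmatrix},\label{G1}\\
GU&=U^T\bar{\cQ}\cP U+E_2S_{\omega,1}^T+V_3^T+V_4^T.\label{G2}
\end{align}

\emph{Step 3: reading off the blocks.} Insert \eqref{G1} into the first two
formulas of \eqref{grad}, and \eqref{G2} into the third:
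\begin{align*}
\tfrac12\nabla_{\tilde A}J={}&Q_{13}^T\bar X+Q_{33}\bar Y
 +E_1S_{\omega,1}^T-V_1^T-V_2^T,\\
\tfrac12\nabla_{\tilde B}J={}&-Q_{13}^TB+Q_{33}\tilde B
 -\big(Q_{13}^T\bar P_{11}+Q_{33}\bar X^T+E_1S_\omega[A^T]
 -S_\omega[A_i^T]E_1\big)C^TD_i^T\\
&-\big(Q_{13}^T\bar X+Q_{33}\bar Y+E_1S_{\omega,1}^T-V_1^T-V_2^T\big)C_i^T,\\
\tfrac12\nabla_{\tilde C}J={}&D_i^T(D_iCX+C_iY)
 +B_i^T\big(\bar Q_{13}^TX+\bar Q_{33}Y+E_2S_{\omega,1}^T+V_3^T+V_4^T\big).
\end{align*}
By \eqref{dict} and $C_i=D_i\tilde C$, these are term for term the left-hand sides
of \eqref{c1}--\eqref{c3}. They vanish at a local optimum because the admissible
set is open.
\end{proof}

\begin{remark}\label{rem:corr}
Apart from the grouping of terms, Theorem~\ref{thm} differs from the printed
statement in the following three respects.
\begin{enumerate}
\item[(a)] The constant in $V_1,\dots,V_4$ is $j/\pi$, where \cite{z} has
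$j/(2\pi)$.
\item[(b)] The term $V_2^TC_i^T$ enters $d_2$ with a plus sign, where \cite{z} has
a minus sign.
\item[(c)] The second terms of $K_2$ and $W_2$ contain the factor $\bar Q_{23}$,
which \cite{z} omits.
\end{enumerate}
In the notation of the original proof, the sign is lost in expanding
$\trace(S_2^TE_1)$, and the factor in expanding $\trace(T_{23}^T\bar Q_{23})$.
\end{remark}

\begin{remark}
The statement in \cite{z} presupposes that $E_1$ and $E_2$ exist. They do whenever
$A$ and $A_i$ have no common eigenvalue. Step~1 does not use them, so the three
expressions in \eqref{grad} vanish at a stable minimum phase local optimum even
when \eqref{E} has no solution.
\end{remark}

\section{Illustrative Example}\label{sec:ex}
This section shows, in exact arithmetic, that all three printed conditions can fail
at a local optimum and that each of (a)--(c) is needed.

\subsection{Setup}
Take $n=2$, $r=1$, and
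\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix},\quad D=1,\qquad
H(s)=1+\frac{1}{s^2+s+1}.
\]
Consider the ROMs $(\tilde A,\tilde B,\tilde C)=(-a,1,c)$ with $(a,c)$ in the closed
disk of radius $\frac12$ about $(1,1)$. They are stable and minimum phase. Also,
\eqref{E} is uniquely solvable, since $A$ has no real eigenvalue.

Uniformly on the disk, $\Delta_r(s)=e_0+e_1s+O(|s|^2)$ as $s\to0$, where $e_0,e_1$
are real and continuous in $(a,c)$. As $H(s)=2-s+O(|s|^2)$, they both vanish
exactly when $c/a=c/a^2=1$, that is, at the center. Moreover,
\[
\cI\big[|e_0+e_1j\nu|^2\big]=\frac{1}{\pi}\Big(\Omega e_0^2+\frac{\Omega^3}{3}e_1^2\Big).
\]
Hence, as $\Omega\to0$, $\sqrt J$ is $O(\Omega^{5/2})$ at the center, and it is at
least a positive multiple of $\Omega^{3/2}$ on any compact part of the disk that
excludes the center. A minimizer $(a_\Omega,c_\Omega)$ of $J$ over the disk thus
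tends to $(1,1)$ and is interior for small $\Omega$. Since $J$ depends on
$\tilde B$ and $\tilde C$ only through their product, $(-a_\Omega,1,c_\Omega)$ is
then a local optimum in all three variables.

\subsection{Residuals of the Conditions}
The ordinary gramians, $W_k$, and $E_k$ are independent of $\Omega$ and continuous
in $(a,c)$. At the center, $A_i=-2$, $B_i=-1$, and $C_i=D_i=1$. The Lyapunov
equations of the cascade and \eqref{E} give
\begin{gather*}
\bar P_{11}=\tfrac12I,\quad
\bar X=-\tfrac1{14}\begin{bmatrix}5\\3\end{bmatrix},\quad
\bar Y=\tfrac37,\quad
\bar Q_{13}=\tfrac1{28}\begin{bmatrix}9\\3\end{bmatrix},\quad
\bar Q_{23}=-\tfrac14,\\
W_1=\tfrac1{14},\quad E_1=\tfrac1{42}\begin{bmatrix}5&-4\end{bmatrix},\quad
W_2=w,\quad E_2=\tfrac w3\begin{bmatrix}-1&2\end{bmatrix},
\end{gather*}
where $w=-\frac17$ with correction (c) and $w=\frac{31}{28}$ without it.

Now let $\Omega\to0$ along the local optima. Since $\frac{\pi}{\Omega}\cI$ is the
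mean over $[-\Omega,\Omega]$, we have
$\frac\pi\Omega S_{\omega,1}\to-\frac12\begin{bmatrix}1&1\end{bmatrix}$ and
$\frac\pi\Omega\cV(1)\to-\frac14$. Therefore
\[
\frac\pi\Omega\big(V_1,\ V_2,\ E_2S_{\omega,1}^T,\ V_3+V_4\big)\longrightarrow
\Big(-\frac1{56},\ -\frac5{168},\ -\frac w6,\ -\frac w3\Big).
\]
Without correction (a), each $V_k$ is halved. The only terms of
\eqref{c1}--\eqref{c3} affected by (a)--(c) are, respectively,
\[
-V_1-V_2,\qquad (V_1+V_2)C_i,\qquad B_i(E_2S_{\omega,1}^T+V_3+V_4).
\]
The corrected left-hand sides vanish by Theorem~\ref{thm}. The residual of any
other version is thus the change in these three terms, and its limit is listed in
Table~\ref{tab}. A nonzero entry means that the condition fails at the local
optimum for every sufficiently small $\Omega>0$.

\begin{table}[!h]
\centering
\caption{Limit of $\pi/\Omega$ times the left-hand side at the local optimum}
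\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Corrections omitted & \eqref{c1} & \eqref{c2} & \eqref{c3}\\ \hline
All three (as printed in \cite{z}) & $-1/42$ & $3/56$ & $37/84$\\ \hline
Only (a) & $-1/42$ & $1/42$ & $1/42$\\ \hline
Only (b) & $0$ & $5/84$ & $0$\\ \hline
Only (c) & $0$ & $0$ & $5/8$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
The necessary conditions of \cite{z} for a stable minimum phase local optimum of
the relative $\Hw$ error hold once three slips are corrected. In the cascade
realization, the three gradients consist of gramian terms and a single integral
$G$. The long expressions $d_1$, $d_2$, and $d_3$ come from the two partial
fraction expansions of its integrand, so no Lyapunov or Sylvester equation has to
be differentiated.

\end{document}
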